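# The Critical Lipschitz Growth Exponent for Adaptive Nash Equilibrium Seeking in Strongly Monotone Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the global Lipschitz condition can be relaxed in the node-based and edge-based adaptive Nash equilibrium seeking laws of Ye and Hu. Let $L(R)$ be the Lipschitz constant of the pseudo-gradient within distance $R$ of the equilibrium. In strongly monotone games on connected undirected graphs, both laws converge from every initial condition if $L(R)=o(R^{\alpha_*})$, where $\alpha_*=(\sqrt7-1)/3$. This exponent is sharp. For every $\alpha>\alpha_*$ and either law with unit adaptation rates, we construct a smooth strongly monotone game with $L(R)=O(R^\alpha)$ and a divergent solution. The number of players depends on $\alpha$. For strongly convex potential games the critical exponent is $2/3$, and two players suffice for divergence. Finally, if the gradient dynamics and the estimators are kept, no regular, player-symmetric rule for adapting positive gains is globally convergent in all smooth strongly convex potential games.

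## I. INTRODUCTION

In consensus-based Nash equilibrium seeking, each player follows its own partial gradient, evaluated at an estimate of the action profile [2]. The estimator must be fast, and the gain that makes it fast enough depends on global data. Adaptive designs avoid this dependence by integrating squared consensus errors into the gains. Ye and Hu [1], building on adaptive consensus protocols such as [5], gave a node-based and an edge-based law of this kind. De Persis and Grammatico [3] tuned the weights by integral control, and Bianchi and Grammatico [4] extended that approach to generalized games.

The global theorems of [1] and [4] assume that the pseudo-gradient is strongly monotone and globally Lipschitz. Remark 1 of [1] says that the Lipschitz condition can be dropped if semi-global conclusions are accepted. Since the gains can grow without bound, one might expect this concession to be unnecessary.

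Evidence from related problems is mixed. Adaptive step sizes handle locally Lipschitz data in decentralized convex optimization [7] and in centralized monotone variational inequalities [8]. On the other hand, decentralized gradient iterations can diverge on nonconvex problems whose local gradients are not globally Lipschitz [6]. **To our knowledge, it has remained open how fast the Lipschitz constant of a strongly monotone game may grow before gain adaptation fails.** The contributions of this paper are as follows.

1. In strongly monotone games, both laws of [1] converge globally if the Lipschitz constant grows as $o(R^{\alpha_*})$, where $\alpha_*=(\sqrt7-1)/3=0.5485\ldots$. For the edge-based law, switching among connected undirected graphs is allowed.
2. For every larger exponent, each law with unit rates has a divergent solution in some smooth strongly monotone game on a fixed tree. Hence $\alpha_*$ is the exact exponent when the number of players is unrestricted.
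3. For strongly convex potential games the exact exponent is $2/3$. Without a growth condition, every gain rule that is admissible in the sense of Definition 2 fails in some two-player potential game.

Section II states the problem and Section III proves the matching bounds. Section IV treats potential games and general gain rules. Section V evaluates one instance of the construction, and Section VI concludes.

## II. MOTIVATION AND PROBLEM STATEMENT

There are $N\ge2$ players with actions $x_i\in\mathbb R$ and costs $f_i(x)$. The pseudo-gradient $\mathcal P$ has components $\mathcal P_i=\partial f_i/\partial x_i$. The graph has adjacency entries $a_{ij}\in\{0,1\}$, with $a_{ii}=0$. Player $i$ holds an estimate $y_i\in\mathbb R^N$ of $x$ and moves by
$$\dot x_i=-\mathcal P_i(y_i).\tag{1}$$
The **node-based law** of [1], with rates $\gamma_{ij}>0$, is
$$\dot y_{ij}=-\theta_{ij}\xi_{ij},\qquad \dot\theta_{ij}=\gamma_{ij}\xi_{ij}^2,\qquad \xi_{ij}=\sum_k a_{ik}(y_{ij}-y_{kj})+a_{ij}(y_{ij}-x_j).\tag{2}$$
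The **edge-based law**, with $c_{ij}(0)=c_{ji}(0)$, is
$$\begin{aligned}\dot y_{ij}&=-\sum_k a_{ik}c_{ik}(y_{ij}-y_{kj})-a_{ij}\bar c_{ij}(y_{ij}-x_j),\\ \dot c_{ij}&=a_{ij}|y_i-y_j|^2,\qquad \dot{\bar c}_{ij}=a_{ij}(y_{ij}-x_j)^2.\end{aligned}\tag{3}$$
This is the form analyzed in [1, (22) and (35)].

**Assumption 1.** The costs are $C^2$, and for some $m>0$ we have $(x-z)^T(\mathcal P(x)-\mathcal P(z))\ge m|x-z|^2$ for all $x,z$.

**Assumption 2.** The graph is undirected and connected.

Under Assumption 1, the unique zero $x^*$ of $\mathcal P$ is the unique Nash equilibrium. Let $L(R)\ge m$ be the Lipschitz constant of $\mathcal P$ on $\{|x-x^*|\le R\}$. Put $e_i=y_i-x$, and let $e$ stack the $e_i$.

**Definition 1.** A law is *globally convergent* if, from all initial actions, estimates and gains, the solution exists for all $t\ge0$, $x\to x^*$, $e\to0$, and every gain has a finite limit.

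Global convergence for bounded $L$ is proved in [1]. The problem is to find the largest growth exponent of $L$ that still guarantees it. The answer is the positive root $\alpha_*=(\sqrt7-1)/3$ of
$$3\alpha+\frac{\alpha}{1+\alpha}=2.\tag{4}$$

We write $\langle z\rangle=(1+|z|^2)^{1/2}$. For a square matrix, symmetric or not, $B\succeq\sigma I$ means $z^TBz\ge\sigma|z|^2$ for all $z$.

## III. MAIN RESULTS

### A. Convergence below the critical exponent

A monotone field can be large only if it points strongly outward or is already steep near the equilibrium. The next lemma quantifies this, using the classical test-point argument for local boundedness of monotone operators (cf. [9]).

**Lemma 1.** Let Assumption 1 hold with $x^*=0$, and put $\mathcal D=x^T\mathcal P(x)$. For all $x$ and all $\rho>0$,
$$|\mathcal P(x)|\le \mathcal D/\rho+2L(\rho)|x|.$$

*Proof.* This is clear if $|x|\le\rho$. Otherwise take $z=\rho\,\mathcal P(x)/|\mathcal P(x)|$. Then
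$$0\le(\mathcal P(x)-\mathcal P(z))^T(x-z)\le\mathcal D-\rho|\mathcal P(x)|+2\rho L(\rho)|x|.\qquad\Box$$

**Theorem 1.** Suppose that Assumptions 1–2 hold and $L(R)=o(R^{\alpha_*})$. Then both laws are globally convergent. For the edge-based law, this remains true under any piecewise constant switching among connected undirected graphs.

*Proof.* Take $x^*=0$. Each gain $g$ obeys $\dot g=\gamma_g|\xi_g|^2$. In (3), $\gamma_g=1$, and $\xi_g$ is $a_{ik}(e_i-e_k)$, counted once per unordered pair, or $a_{ij}e_{ij}$.

Let $M=\mathcal L\otimes I+\operatorname{diag}(a_{ij})$, where $\mathcal L$ is the Laplacian. This matrix is positive definite by connectivity. Put $Q=M$ for (2), $Q=I$ for (3), and $\varepsilon=(e^TQe)^{1/2}$. In both cases $e^TQ\dot y=-\sum_g g|\xi_g|^2$. There is $k\ge1$, depending only on $N$, such that
$$|e|\le k\varepsilon,\qquad |e^TQ(\mathbf 1\otimes z)|\le k\varepsilon|z|,\qquad \varepsilon^2/k\le\sum_g|\xi_g|^2\le k\varepsilon^2 .$$
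For $\bar g>0$, define $Z=\sum_g(\bar g-g)_+^2/(2\gamma_g)$. Then
$$\dot Z\le0,\qquad \frac{d}{dt}\Big(\frac{\varepsilon^2}2+Z\Big)\le-\frac{\bar g}{k}\varepsilon^2+k\varepsilon|\dot x|.\tag{5}$$

Fix the initial condition and let $R$ be large. Set
$$L=L(R),\qquad \ell=R^{\alpha_*/(1+\alpha_*)},\qquad\rho=R/\ell,\qquad \bar g=2k^2\Big(\frac{4k^2}m+2k+1\Big)L\ell .$$
Then $L(\rho)\le\rho^{\alpha_*}=\ell$. Consider the maximal initial interval on which $|x|,|e|\le R/2$. On it, $|\dot x+\mathcal P(x)|\le L|e|$. With Lemma 1, this gives
$$|\dot x|\le LR,\qquad |\dot x|\le\mathcal D/\rho+2\ell|x|+kL\varepsilon.\tag{6}$$

Define the Lyapunov function
$$V=\frac12|x|^2+\frac{\rho}{2k}\Big(E+\frac LRZ\Big),\qquad E=\sqrt{(R/L)^2+\varepsilon^2}.$$
Since $\dot Z\le0$ and $1/E\le L/R$, we have $(L/R)\dot Z\le\dot Z/E$. Hence (5), (6) and $\varepsilon\le E$ give
$$\begin{aligned}\dot V&\le-\mathcal D+kL|x|\varepsilon+\frac{\rho\varepsilon}{2E}|\dot x|-\frac{\rho\bar g}{2k^2}\frac{\varepsilon^2}{E}\\&\le-\frac{\mathcal D}2+2kL|x|\varepsilon+\Big(\frac{k\rho L}2-\frac{\rho\bar g}{2k^2}\Big)\frac{\varepsilon^2}E .\end{aligned}$$
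From $E\le R/L+\varepsilon$, $|x|\le R/2$ and Young's inequality,
$$2kL|x|\varepsilon\le 2kR|x|\frac\varepsilon E+kLR\frac{\varepsilon^2}E\le\frac m4|x|^2+\Big(\frac{4k^2}m+k\Big)LR\frac{\varepsilon^2}E .$$
As $\mathcal D\ge m|x|^2$ and $\rho\le R$, we obtain
$$\dot V\le-\frac m4|x|^2-LR\,\frac{\varepsilon^2}E.\tag{7}$$

By (4), $V(0)=O(1+\rho+\rho R/L+L^3\ell)=o(R^2)$. Thus $|x|=o(R)$ uniformly on the interval.

By (5) and $|\dot x|\le LR$, the quantity $\varepsilon^2/2+Z$ does not increase while $\varepsilon\ge\rho$. Also $Z\le Z(0)$ at all times. Hence
$$\varepsilon^2\le\max\{\rho,\varepsilon(0)\}^2+2Z(0)=o(R^2),$$
because $\bar g=o(R^{2-2\alpha_*})$ and $\alpha_*>1/2$.

For large $R$ the solution therefore never leaves $|x|,|e|\le R/2$. The gains have bounded derivatives there, so the solution is global. By (7), $x$ and $e$ are square integrable, and so the gains converge. Then $\dot x$ and $\dot e$ are bounded, and Barbalat's lemma gives $x\to0$ and $e\to0$. For (3), $V$ does not depend on the graph, so the argument also covers switching. $\Box$

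### B. Divergence above the critical exponent

Two tools are needed. The first cuts off a linear map without destroying monotonicity.

Fix a smooth radial $\chi:\mathbb R^d\to[0,1]$ equal to $1$ for $|\zeta|\le2$ and to $0$ for $|\zeta|\ge3$. Fix a smooth $\psi$ equal to $0$ on $[0,1]$ and to $1$ on $[4,\infty)$, with $\psi'>0$ on $(1,4)$.

**Lemma 2.** Given $d$ and $\bar b$, there is $a>0$ with the following property. If $\|B\|\le\bar b$ and $B\succeq\sigma I$ with $0\le\sigma\le1$, then
$$\Psi_B(\zeta)=\chi(\zeta)B\zeta+a\,\psi(|\zeta|)\,\zeta/|\zeta|$$
satisfies $D\Psi_B\succeq0$ everywhere and $D\Psi_B\succeq\sigma I$ for $|\zeta|\le3$.

*Proof.* The Jacobian of the second term is symmetric, with eigenvalues $a\psi'$ and $a\psi/|\zeta|$. These are nonnegative, and they exceed a fixed positive multiple of $a$ on $2\le|\zeta|\le3$. The Jacobian of the first term is $B$ inside this shell, zero outside it, and bounded on it. Take $a$ large. $\Box$

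The map $\Psi_B$ is smooth and odd, and equals $B\zeta$ for $|\zeta|\le1$. Moreover $\Psi_B$, $D\Psi_B$, $D^2\Psi_B$ and $D\Psi_B(\zeta)\zeta$ are bounded in terms of $d$ and $\bar b$.

The second tool is a smooth version of Kirszbraun's theorem [10], which states that a Lipschitz map from a subset of one Euclidean space to another extends with the same constant.

**Lemma 3.** Let $X:[T,\infty)\to\mathbb R^n$ be smooth and injective, with $\dot X\ne0$ and $|X|\to\infty$. Let $B(t)$ be smooth with values in a closed convex subset $\mathcal K$ of a Euclidean space, and suppose $|B(t)-B(t')|\le C|X(t)-X(t')|$. For each $\sigma\in(0,1]$ there is a smooth map $\tilde B$ on $\mathbb R^n$, with values within $\sigma$ of $\mathcal K$, such that $\|D\tilde B\|\le5C+4$ and $\tilde B(X(t))=B(t)$ for $t\ge T+1$.

*Proof.* Kirszbraun's theorem and projection onto $\mathcal K$ give a $C$-Lipschitz extension $B_1:\mathbb R^n\to\mathcal K$. Take a tubular neighborhood of $X((T,\infty))$ whose projection $\pi$ satisfies $\|D\pi\|\le2$ and $|\pi(z)-z|\le1$. Take a smooth $\varphi:\mathbb R^n\to[0,1]$ supported in it and equal to $1$ on the closed set $X([T+1,\infty))$.

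Mollify $B_1$ using a locally finite partition of unity and sufficiently small radii. This gives a smooth $B_2$ with $\|DB_2\|\le C+1$ and
$$|B_2(z)-B_1(z)|\le\frac{\sigma}{2+2\max_{|z'-z|\le1}|\nabla\varphi(z')|}.$$
Put $\tilde B=B_2+\varphi\cdot\big((B_1-B_2)\circ\pi\big)$. This map is smooth because $B_1$ is smooth along the curve. It interpolates $B$, lies within $\sigma$ of $B_1$, and has derivative at most $(C+1)+2(2C+1)+1$. $\Box$

**Theorem 2.** Let $\alpha>\alpha_*$, and take either law (2) with $\gamma_{ij}=1$ or law (3). There are a number of players $N=N(\alpha)$, a fixed tree, and a game with $C^\infty$ costs such that:

1. Assumption 1 holds with $m=1/2$ and $x^*=0$, and $L(R)=O(R^\alpha)$;
2. the closed loop has a solution with $|x(t)|\asymp e^t$ and $|e(t)|/|x(t)|\to0$.

*Proof.* We prescribe a divergent, rapidly rotating action trajectory and compute the estimates that it produces. We then construct a game that generates this trajectory from these estimates.

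**Step 0: Parameters.** It suffices to treat $\alpha\le0.55$. Put
$$\mu=\frac\alpha{1+\alpha},\qquad\kappa=2-3\alpha,\qquad\beta=\frac\mu\kappa .$$
Then $0.35\le\kappa<\mu<0.355$ and $1<\beta<1.02$. The inequality $\kappa<\mu$ is equivalent to $\alpha>\alpha_*$.

Let $K$ be the least integer with $\beta^K\ge5$, and let $n=2K+1$. For $k\ge1$, define
$$t_k=\beta^k,\qquad\omega_k=e^{\mu t_k}=e^{\kappa t_{k+1}},\qquad\rho_k=e^{(1-\mu)t_k}.$$
Thus $\omega_k=\rho_k^\alpha$ and $\omega_k\rho_k=e^{t_k}$. Set $\omega_k=0$ for $k\le0$. We also use the functions of time
$$r=e^t,\qquad\nu=r^\kappa,\qquad w=r^{1-\alpha},\qquad\text{which satisfy}\quad r\nu=w^3 .$$

Constants $\Lambda$, $\Gamma$ and $T$ will be chosen in that order. The constants implied by $O$, $\lesssim$ and $\asymp$ depend only on $\alpha$. Estimates in time hold for $t\ge T$, provided $T$ is large in terms of $\alpha,\Lambda,\Gamma$. The symbol $o$ refers to $T\to\infty$, uniformly in $t\ge T$.

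Identify $\mathbb R^n$ isometrically with $\mathbb R\times\mathbb C^K$ through the Fourier coordinates
$$z_j=n^{-1/2}z^{(0)}+(2/n)^{1/2}\sum_{l=1}^K\operatorname{Re}\big(e^{-2\pi\mathrm ijl/n}z^{(l)}\big).\tag{8}$$
Index $k$ is assigned to the plane $l\equiv k\pmod K$.

**Step 1: A monotone field with fast rotations.** On $\mathbb C=\mathbb R^2$, let $G(\zeta)=\mathrm i\zeta+\Psi_{-\mathrm i}(\zeta)$. By Lemma 2, $G$ is monotone, and it vanishes on the unit disc. Define $U:\mathbb R^n\to\mathbb R^n$ by
$$U(z)^{(0)}=z^{(0)},\qquad U(z)^{(l)}=z^{(l)}+\sum_{k\equiv l}(\omega_k-\omega_{k-K})\,\rho_k\,G(z^{(l)}/\rho_k).$$
The sums are locally finite. Hence $U$ is smooth, $U(0)=0$, $DU(0)=I$ and $DU\succeq I$. The ratios $\rho_{k+1}/\rho_k$ exceed a constant greater than one, so
$$\|DU(z)-DU(z')\|\lesssim\sum_k\rho_k^\alpha\min\{1,|z-z'|/\rho_k\}\lesssim|z-z'|^\alpha.\tag{9}$$

**Step 2: The trajectory.** Fix a smooth $S:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Let $\phi=t+\Lambda/(\kappa\nu)$, so that $\dot\phi=1-\Lambda/\nu\in[1/2,1]$. Define
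$$A_k=S(t-t_k)\,S(3t_k-t)\,\frac{r\nu}{\nu+\omega_k},\qquad z_k=A_ke^{-\mathrm i\omega_k\phi}.$$
Define curves $u$ and $\Omega$ in $\mathbb R^n$ by
$$u^{(0)}=r,\quad u^{(l)}=\sum_{k\equiv l}z_k,\qquad\Omega^{(0)}=0,\quad\Omega^{(l)}=-\mathrm i\sum_{k\equiv l}\omega_kz_k .$$

Call $k$ *active* when $t_k\le t\le3t_k$. Each plane has at most one active index, since $t_{k+K}\ge5t_k$. An active index satisfies
$$r^{\mu/3}\le\omega_k\le r^\mu,\qquad A_k+|\dot A_k|+|\ddot A_k|\lesssim\min\{r,\,w^3/\omega_k\}.$$
For large $t$, both cutoff factors equal $1$ on $[t-1,t]$ for each of the following two indices.

- **(F)** The largest $k$ with $t_k\le t-2$. It has $e^{-2\kappa}\nu\le\omega_k\le r^\mu$, so $\omega_kA_k\asymp w^3$ on $[t-1,t]$.
- **(M)** The largest $k$ with $t_k\le t/2$. It has $r^{\kappa/2}\le\omega_k\le r^{\mu/2}$, so $A_k\asymp r$ on $[t-1,t]$.

Consequently,
$$|u|\asymp r,\qquad|\Omega|\asymp w^3,\qquad\dot u=\Omega+o(w^3),\qquad|\dot\Omega|+|\ddot u|\lesssim r^\mu w^3.\tag{10}$$
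Every original coordinate is persistently excited:
$$\int_{t-1}^t\dot u_j^2\asymp w(t)^6\qquad(j=1,\dots,n).\tag{11}$$
Indeed, by (8), $\Omega_j^2$ equals $|\Omega|^2/n$ plus boundedly many oscillating terms. Their amplitudes, and the derivatives of these amplitudes, are $O(w^6)$. Their frequencies with respect to $\phi$ are $2\omega_k$ and $|\omega_k\pm\omega_{k'}|$ with $k\ne k'$, and these tend to infinity. One integration by parts shows that they contribute $o(w^6)$.

**Step 3: The response of the estimator.** The tree has two adjacent hubs $0^+$ and $0^-$. Leaves $1^\pm,\dots,n^\pm$ are attached to $0^\pm$, so $N=2n+2$. Drive (2) or (3) from time $T$ with the inputs
$$x_{j^+}=x_{j^-}=u_j(t),\qquad x_{0^+}=x_{0^-}=0 .$$
Start all gains at $w(T)^2$. Start all estimates of the hub actions at $0$, where they remain.

For a leaf $s$, let $Y=(y_{is})_i$, $\mathbf e=Y-x_s\mathbf 1$ and $\eta=\dot{\mathbf e}$. Then $\dot Y=-H\mathbf e$, with $H$ linear in the gains. Let $M_s=\mathcal L+\operatorname{diag}_i(a_{is})$, which is positive definite. For (2), $H=\operatorname{diag}_i(\theta_{is})M_s$. For (3), $H$ is the gain-weighted version of $M_s$. Choose $\mathbf e(T)=-H^{-1}\mathbf 1\dot x_s(T)$, so that $\eta(T)=0$. Differentiation gives
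$$\dot\eta=-H\eta-\dot H\mathbf e-\ddot x_s\mathbf 1.\tag{12}$$

Each gain $g$ appearing in one of these matrices satisfies
$$\frac d{dt}g^3=3\sum_s\Big(\sum_{i\in I(g,s)}\dot y_{is}\Big)^2,\tag{13}$$
where $s$ ranges over a nonempty set of leaves and each $I(g,s)$ is nonempty. For (2), this follows from $\theta_{is}\xi_{is}=-\dot y_{is}$. For an edge weight in (3), sum the equations for $\dot y_{is}$ over the side of the edge that does not contain the hub of $s$. For a weight $\bar c$, sum them over all players.

Consider the maximal interval on which the solution exists and $|\eta|\le r$ for every leaf. On it, $\dot y_{is}=\dot x_s+O(r)$ and $r=o(w^3)$. The initial values and (10), (11), (13) give $g\asymp w^2$ and $\dot g\lesssim w^2$. Therefore $|\mathbf e|=|H^{-1}\dot Y|\lesssim w$, and the forcing in (12) is $O(r^\mu w^3)$.

With $Q=M_s$ for (2) and $Q=I$ for (3), we have $\eta^TQH\eta\gtrsim w^2|\eta|^2$. Hence $(\eta^TQ\eta)^{1/2}$ decreases whenever it exceeds a constant multiple of the increasing function $r^\mu w$. Thus $|\eta|\lesssim r^\mu w=o(r)$, and the interval is all of $[T,\infty)$.

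Leaves attached to the same hub obey identical estimator equations with identical initial data, so their estimates agree. Let the leaves at $0^+$ estimate $(x_{j^+},x_{j^-})$ by $(p_j,q_j)$. By mirror symmetry, the leaves at $0^-$ estimate this pair by $(q_j,p_j)$. Put $\hat u=(p+q)/2$ and $\delta=(p-q)/2$. We have shown that
$$|\hat u-u|+|\delta|\lesssim w,\qquad|\dot{\hat u}-\dot u|+|\dot\delta|\lesssim r^\mu w.\tag{14}$$

To compute $\delta$, let $q_j'$ be the estimate of $x_{j^+}$ held by $0^-$. Add the differences of the estimates of $x_{j^+}$ along a path from a leaf at $0^+$ to a leaf at $0^-$. For the two laws this gives, respectively,
$$2\delta_j=-\frac{\dot p_j}{\theta_p}+\frac{\dot q_j'}{\theta_{q'}}+\frac{(n+1)\dot q_j}{\theta_q},\qquad\quad 2\delta_j=\frac{\dot q_j-\dot p_j}{c}+\frac{\dot q_j'+n\dot q_j}{c'} .$$
Here $\theta_p,\theta_q,\theta_{q'}$ are the gains of the indicated estimates, $c$ is the common weight of the leaf edges, and $c'$ is the weight between the hubs. By (13), $\theta_p^3-\theta_q^3=O(rw^3)$, so $\theta_p/\theta_q=1+o(1)$. In both cases, $\delta_j=\tau_j\Omega_j+o(w)$ with positive $\tau_j\asymp w^{-2}$. It follows that
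$$|\delta|\asymp w,\qquad\Omega^T\delta\gtrsim w^4.\tag{15}$$

**Step 4: The force that $U$ does not supply.** Define
$$b_0=-\dot u-U(u),\qquad b=-\dot u-U(\hat u)-\Gamma\delta .$$
If $k$ is active in plane $l$, then $|z_k|\le e^{3t_k}<\rho_{k+K}$. The terms of $U(u)^{(l)}$ with index above $k$ therefore vanish. The remaining rotations telescope, and
$$U(u)^{(l)}=z_k+\mathrm i\omega_kz_k+F_k(z_k).$$
Here $F_k$ collects the terms containing $\Psi_{-\mathrm i}$. It commutes with rotations and satisfies $|F_k|\lesssim\omega_k\rho_k\le r$ and $\|DF_k\|\lesssim\omega_k$. Hence
$$b_0^{(l)}=\frac\Lambda\nu\Omega^{(l)}-e^{-\mathrm i\omega_k\phi}\big(\dot A_k+A_k+F_k(A_k)\big).\tag{16}$$
Planes with no active index contribute zero, and $b_0^{(0)}=-2r$.

By (9) and (14), $|U(\hat u)-U(u)|\lesssim r^\alpha w=r$. Also $\Gamma w\le r$ for large $T$. Thus $b=(\Lambda/\nu)\Omega+O(r)$, with an implied constant independent of $\Lambda$ and $\Gamma$. By (15) and $w^4/\nu=rw$, we can now fix $\Lambda$, depending only on $\alpha$, so that
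$$b^T\delta\ge rw,\qquad|b|\lesssim r.\tag{17}$$

Differentiating (16) gives $|\dot b_0|\lesssim r^{1+\mu}$. By (9), (10) and (14),
$$\Big|\frac d{dt}\big(U(\hat u)-U(u)\big)\Big|\lesssim w^\alpha\, r\nu+r^\alpha\, r^\mu w .$$
Since $\alpha(1-\alpha)\le1/4$ and $\mu<\kappa+1/4$, we obtain $|\dot b|\lesssim r^{\kappa+5/4}$.

Now set
$$B(t)=\frac{(b^T\delta)I+b\delta^T-\delta b^T}{\langle\hat u\rangle^\alpha|\delta|^2},\qquad\text{so that}\qquad b=\langle\hat u\rangle^\alpha B\delta.\tag{18}$$
The symmetric part of $B$ is a multiple of $I$. Moreover, $B$ is a smooth function of $b/r$, $\delta/w$ and $\langle\hat u\rangle/r$, which stay in a compact subset of its domain. Therefore, for some $\sigma\in(0,1]$ depending only on $\alpha$,
$$B\succeq2\sigma I,\qquad\|B\|\lesssim1,\qquad\|\dot B\|\lesssim r^{\kappa+1/4}.\tag{19}$$

**Step 5: Expressing $B$ as a function of position.** Let $T\le t'<t$, $\Delta=t-t'$ and $r=e^t$. We claim that
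$$|\hat u(t)-\hat u(t')|\gtrsim\min\{r^{3/4},\,r^{1+\kappa}\Delta\}.\tag{20}$$
First consider $u$, and use $|Ae^{\mathrm i\vartheta}-A'|\ge\frac2\pi\min\{A,A'\}|\vartheta|$ for $A,A'\ge0$ and $|\vartheta|\le\pi$.

- If $\Delta\le r^{-\mu}$, index (F) gives a distance $\gtrsim w^3\Delta=r^{1+\kappa}\Delta$.
- If $r^{-\mu}\le\Delta\le r^{-\mu/2}$, index (M) gives a distance $\gtrsim r^{1+\kappa/2-\mu}\ge r^{3/4}$.
- If $\Delta\ge r^{-\mu/2}$, the coordinate $u^{(0)}$ gives a distance $\gtrsim r^{1-\mu/2}\ge r^{3/4}$.

By (14), replacing $u$ with $\hat u$ changes the distance by $O(\min\{w,r^\mu w\Delta\})$. This is negligible compared with the right side of (20), which proves the claim.

Let $\Xi(z)=\langle z\rangle^{-3/4}z$. Its Jacobian is symmetric, with eigenvalues between $\frac14\langle z\rangle^{-3/4}$ and $\langle z\rangle^{-3/4}$. For $X=\Xi(\hat u)$, (19) and (20) give
$$\|B(t)-B(t')\|\lesssim\min\{1,r^{\kappa+1/4}\Delta\}\lesssim|X(t)-X(t')| .$$
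The curve $X$ is injective, has nonzero velocity, and tends to infinity. Apply Lemma 3, with the Frobenius norm, to the convex set given by the first two bounds in (19). Composing the extension with $\Xi$ gives a smooth matrix field $\mathcal B$ on $\mathbb R^n$ with
$$\mathcal B(\hat u(t))=B(t)\ \ (t\ge T+1),\qquad\mathcal B\succeq\sigma I,\qquad\|\mathcal B\|\lesssim1,\qquad\|D\mathcal B(z)\|\lesssim\langle z\rangle^{-3/4}.\tag{21}$$

**Step 6: The game.** Choose $C_0$, depending only on $\alpha$, with $|\delta|\le C_0\langle\hat u\rangle^{1-\alpha}$. Use Lemma 2, with one constant $a$ for all the matrices $\mathcal B(z)$, to define
$$W(z,v)=\Gamma v+C_0\langle z\rangle\,\Psi_{\mathcal B(z)}(\zeta),\qquad\zeta=\frac{v}{C_0\langle z\rangle^{1-\alpha}} .$$
This map is smooth and odd in $v$. Its derivatives are
$$\partial_vW=\Gamma I+\langle z\rangle^\alpha D\Psi,\qquad\partial_zW=C_0\big(\Psi-(1-\alpha)D\Psi\,\zeta\big)\nabla\langle z\rangle^T+C_0\langle z\rangle\chi(\zeta)(D\mathcal B)\zeta .$$
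By Lemma 2 and (21), there is $C_1$, depending only on $\alpha$, such that:

- for $|\zeta|\ge3$, we have $\|\partial_zW\|\le C_1$ and $\partial_vW\succeq\Gamma I$;
- for $|\zeta|\le3$, we have $\|\partial_zW\|\le C_1\langle z\rangle^{1/4}$ and $\partial_vW\succeq(\Gamma+\sigma\langle z\rangle^\alpha)I$.

Since $\alpha>1/2$, we can fix $\Gamma$, depending only on $\alpha$, so that $\partial_vW\succeq(1+\|\partial_zW\|^2)I$ everywhere. Then fix $T$. Together with $DU\succeq I$, Young's inequality shows that $(z,v)\mapsto(U(z),W(z,v))$ is $\frac12$-strongly monotone.

Let $x^\pm=(x_{j^\pm})_{j=1}^n$, $z=(x^++x^-)/2$ and $v=(x^+-x^-)/2$. Define
$$\mathcal P_{j^\pm}(x)=U_j(z)\pm W_j(z,v),\qquad\mathcal P_{0^\pm}(x)=x_{0^\pm},\qquad f_i(x)=\int_0^{x_i}\mathcal P_i(s,x_{-i})\,ds .$$
The change of variables is a scalar multiple of an orthogonal map, so $\mathcal P$ is $\frac12$-strongly monotone. Also $\mathcal P(0)=0$ and $\|D\mathcal P(x)\|\lesssim\langle x\rangle^\alpha$. This proves assertion 1.

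For $t\ge T+1$, (18) and (21) give
$$W(\hat u,\delta)=\Gamma\delta+b=-\dot u-U(\hat u).$$
Leaf $j^\pm$ evaluates its gradient at $(z,v)=(\hat u,\pm\delta)$. As $W$ is odd in $v$,
$$-\mathcal P_{j^\pm}(y_{j^\pm})=-U_j(\hat u)-W_j(\hat u,\delta)=\dot u_j .$$
Each hub evaluates a zero gradient. The prescribed actions therefore satisfy (1), and we have an exact solution of the closed loop. After a shift of time, assertion 2 follows from $|x|\asymp r$ and $|e|\lesssim w$. $\Box$

**Remark 1.** Along this solution, every gain either tends to infinity or multiplies a signal that is identically zero and may be set arbitrarily. The same game therefore has divergent solutions whose initial gains all exceed any prescribed number. The retreat to semi-global results in [1, Remark 1] is necessary in general, while Theorem 1 shows that it is unnecessary below $\alpha_*$.

## IV. EXTENSIONS TO POTENTIAL GAMES AND GENERAL GAIN RULES

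Theorem 2 relies on rotation, which is absent when $\mathcal P=\nabla\Phi$. For such games we use a smoothed maximum of two quadratics. The smoothed maximum is a standard device in convex approximation.

**Lemma 4.** Let $\mathcal C\subset\{0\le x_1<x_2\}$ be closed in $\mathbb R^2$. There is a smooth strongly convex $\Phi$, invariant under $x_1\leftrightarrow x_2$ and minimized at $0$, with $\partial_1\Phi=x_1-2x_2$ on $\mathcal C$. If $x_2^2-x_1^2\ge c\langle x\rangle^{4/3}$ on $\mathcal C$ for some $c>0$, then $\Phi$ can be chosen with $\|\nabla^2\Phi\|=O(\langle x\rangle^{2/3})$.

*Proof.* Fix a smooth even convex $h$ with $h(s)=|s|$ for $|s|\ge1$, and let
$$\Phi^\epsilon=\tfrac32|x|^2-2x_1x_2+\epsilon\,h\big((x_2^2-x_1^2)/\epsilon\big).$$
Its Hessian is a convex combination of $\left(\begin{smallmatrix}1&-2\\-2&5\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}5&-2\\-2&1\end{smallmatrix}\right)$, plus a positive semidefinite term of norm $O(|x|^2/\epsilon)$. Hence $\nabla^2\Phi^\epsilon\succeq I/6$. Also
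$$|\Phi^\epsilon-\Phi^{\epsilon'}|\le\max\{\epsilon,\epsilon'\},\qquad|\nabla\Phi^\epsilon-\nabla\Phi^{\epsilon'}|\le4|x| .$$

Take a smooth $\varphi\ge0$, supported in $(-1,1)$, whose integer translates sum to one. For $0<\lambda\le1$, put $\varphi_k(x)=\varphi(\lambda\log\langle x\rangle-k)$. Its first and second derivatives are $O(\lambda/\langle x\rangle)$ and $O(\lambda/\langle x\rangle^2)$. By compactness, choose $\epsilon_k>0$ smaller than $\langle x\rangle^2$ on $\operatorname{supp}\varphi_k$ and smaller than $x_2^2-x_1^2$ on $\mathcal C\cap\operatorname{supp}\varphi_k$.

Let $\Phi=\sum_k\varphi_k\Phi^{\epsilon_k}$. Only consecutive terms overlap, so the bounds above give
$$\nabla^2\Phi=\sum_k\varphi_k\nabla^2\Phi^{\epsilon_k}+O(\lambda),$$
with an absolute constant. For small $\lambda$, $\Phi$ is strongly convex. It is even and symmetric, and it equals $\frac12x_1^2-2x_1x_2+\frac52x_2^2$ near $\mathcal C$. Under the extra hypothesis we can take $\epsilon_k\asymp\langle x\rangle^{4/3}$ on $\operatorname{supp}\varphi_k$, which gives the Hessian bound. $\Box$

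For two adjacent players, consider symmetric states $x_1=x_2=u$, $y_{12}=y_{21}=p$, $y_{11}=y_{22}=q$, and the system
$$\dot u=2p-q,\qquad\dot p=g_1(u-p)-g_2(p-q),\qquad\dot q=g_3(p-q).\tag{22}$$
The last two equations are the node-based estimator when $g_2=g_1$, and the edge-based estimator when $g_2=g_3$.

Suppose that a global solution has $0<q<p$ and $p\to\infty$. Then $\mathcal C=\{(q(t),p(t)):t\ge0\}$ is closed. By Lemma 4 and symmetry, the solution also satisfies (1) for the game $f_1=f_2=\Phi$.

**Theorem 3.** For games with $\mathcal P=\nabla\Phi$ under Assumptions 1–2:

1. the conclusions of Theorem 1 hold if $L(R)=o(R^{2/3})$;
2. for each law, with $\gamma_{ij}=1$ in (2), some smooth two-player game with $L(R)=O(R^{2/3})$ has a solution with $|x|\to\infty$.

*Proof.* For assertion 1, use the notation of Theorem 1 with $\bar g=4k^3L$ and $V=\Phi(x)-\Phi(0)+L(\varepsilon^2/2+Z)$. While $|x|,|e|\le R/2$, (5) gives
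$$\dot V\le-|\mathcal P|^2+2kL|\mathcal P|\varepsilon-3k^2L^2\varepsilon^2\le-\tfrac12|\mathcal P|^2-k^2L^2\varepsilon^2 .$$
We have $V\ge\frac m2(|x|^2+\varepsilon^2)$ and $V(0)=O(L^3)=o(R^2)$. Since $|\mathcal P(x)|\ge m|x|$, the proof ends as before.

For assertion 2, couple (22) with the adaptive law, and define $\mathbf e=(p-u,q-u)$, $\eta$ and $H$ as in Step 3. Identities (12) and (13) hold by the same computation. Take $w_0$ large, start all gains at $w_0^2$, and set $\mathbf e(0)=-H^{-1}\mathbf 1w_0^3$. Since $\dot u=u+2\mathbf e_1-\mathbf e_2$, we can choose $u(0)\asymp w_0^3$ so that $\dot u(0)=w_0^3$. Then $\eta(0)=0$.

While $|\mathbf e|,|\eta|\le u/10$, we have $\dot u,\dot p,\dot q\asymp u$ and $|\ddot u|\lesssim u$. By (13), $\frac d{dt}g^3\asymp\frac d{dt}u^2$. Hence $g,\dot g\asymp u^{2/3}$ and $|\mathbf e|\lesssim u^{1/3}$. The forcing in (12) is $O(u)$, so $|\eta|\lesssim u^{1/3}$ as in Step 3.

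For large $w_0$ these bounds persist for all time. Thus $u\to\infty$, $p,q\asymp u$, and $p-q=\dot q/g_3\asymp u^{1/3}$. The second part of Lemma 4 applies. $\Box$

One may ask whether a more aggressive adaptation removes the growth condition altogether.

**Definition 2.** A *gain rule* for two players keeps (1) and the equations for $\dot y$ in (2) or (3). It generates the gains as $\mathcal G(t,s,x,y,\dot x)$, where $\dot s=\mathcal H(t,s,x,y,\dot x)$ and $s$ is finite dimensional. The maps $\mathcal G,\mathcal H$ are locally Lipschitz, and they and $s(0)$ do not depend on the game. The rule is *admissible* if:

1. the gains are bounded below by a positive constant;
2. $s$ has no finite escape time while $x,y,\dot x$ remain bounded;
3. exchanging the players in the input signals exchanges them in the gains.

The rule may be centralized, and it sees the measured gradients through $\dot x$. For example, any nonnegative locally Lipschitz function of the consensus error may replace the square in (2), with equal positive initial gains.

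**Theorem 4.** For every admissible gain rule there is a two-player game $f_1=f_2=\Phi$, with $\Phi$ smooth and strongly convex, in which the solution from $x=(3,3)$, $y_1=(1,2)$, $y_2=(2,1)$ satisfies $|x(t)|\to\infty$.

*Proof.* Couple the rule with (22). By condition 3, it returns symmetric gains. Put $d=p-q$ and $a=u-p$. Then
$$\dot q=g_3d,\qquad\dot d=g_1a-(g_2+g_3)d,\qquad\dot a=q+(2+g_2)d-g_1a .$$
The off-diagonal coefficients are nonnegative, so $q,d,a$ stay positive. Hence $1\le q<p<u$ and $1\le\dot u\le2u$. By condition 2 the solution is global, and $u\to\infty$.

For the node-based estimator, $\dot p=g_1(u+q-2p)$. For the edge-based estimator, $\dot p+\dot q=g_1(u-p)$. In either case, condition 1 and $u\to\infty$ force $p\to\infty$. Lemma 4 now provides a game whose closed loop has this solution, and solutions are unique. $\Box$

**Remark 2.** Theorem 4 concerns adaptation of the consensus gains alone. It does not cover schemes that adapt the gradient step, as in [7] and [8], or that use a different estimator.

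## V. A NUMERICAL EXAMPLE

We evaluate the parameters of Theorem 2 at $\alpha=0.55$, which exceeds $\alpha_*$ by less than $0.0015$. The values come from the proof, not from a simulation. Here $\kappa=7/20$, $\mu=11/31$ and $\beta=220/217$, so $K=118$ and $N=476$. At distance $R$ from the equilibrium, the divergent solution has the following orders of magnitude.

| Quantity | Order |
|---|---|
| Speed of the actions | $R^{1.35}$ |
| Estimation error | $R^{0.45}$ |
| Gains acting on the estimates of the leaves' actions | $R^{0.9}$ |
| Gain level $R^{\alpha+\mu}$ called for by the Lyapunov argument | $R^{0.9048\ldots}$ |

The gains grow without bound, but they stay below the level that the convergence proof requires. The two gain exponents, $2-2\alpha$ and $\alpha+\mu$, coincide exactly at $\alpha_*$.

## VI. CONCLUSIONS

Over strongly monotone games with arbitrarily many players, the node-based and edge-based adaptive laws have the same critical Lipschitz growth exponent, $(\sqrt7-1)/3$. Over strongly convex potential games it is $2/3$. No admissible redesign of the gain dynamics dispenses with a growth condition. The borderline case $L(R)\asymp R^{\alpha_*}$ remains open, as does the exact exponent for a fixed number of players in non-potential games. We also do not know whether divergence just above $\alpha_*$ can occur on an open set of initial conditions.
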